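# A sharp threshold for saddle avoidance by a modified conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The modified conjugate gradient (MCG) method of Wu and Ji has a parameter $t>1/4$ and approaches stationary points without any convexity assumption. We ask whether it finds minimizers rather than saddle points, and show that the answer changes at $t=15/32$. Let $t\ge 15/32$, and let the trial parameters of the Armijo-type line search form any fixed sequence bounded away from $0$ and $\infty$. For a Baire-generic coercive $C^2$ function with bounded Hessian, the method then converges to a nondegenerate local minimizer from almost every starting point. For every $C^2$ function with bounded Hessian, the basin of a strict saddle point has density zero at that point. For each $t\in(1/4,15/32)$, both statements fail in dimension at least two for a suitable periodic sequence of trial parameters, and the failure persists under $C^2$-small perturbations of the function.

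**KEYWORDS:** conjugate gradient method, saddle point, Armijo-type line search, generic convergence

**MSC2010:** 90C30 90C26 65K05

## INTRODUCTION

Two-phase methods for impulse noise detect the corrupted pixels and then restore them by minimizing an edge-preserving function [1]. For the second phase, Wu and Ji [2] modified the conjugate gradient method of Hager and Zhang [3]. For every value $t>1/4$ of its parameter, their MCG method gives $\liminf\|g_k\|=0$ when the gradient $g$ is Lipschitz and the level set is bounded. For a nonconvex objective, this does not say what kind of stationary point is found. The MCG coefficient can be negative, so the method can move uphill along a direction of negative curvature while the objective decreases.

Call a critical point a *strict saddle* if the Hessian there has a negative eigenvalue. Lee et al [4] proved that gradient descent with a small constant step almost always avoids strict saddles. O'Neill and Wright [5] did the same for the heavy-ball method, and Muşat and Boumal [6] treated preassigned variable steps. The closest work is Ref. 7, which proves avoidance for gradient descent with a stabilized backtracking rule, for every $C^2$ function and almost every initial step. That rule makes the step eventually constant, and its authors point out that standard backtracking lies outside their analysis. These results all rest on centre-stable manifold theorems. In the MCG method the step may switch forever and the momentum coefficient depends nonlinearly on the iterates. We know of no published avoidance theorem for a nonlinear conjugate gradient method with backtracking.

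We show that the MCG method has a threshold at $t=15/32$. At or above it, saddles are avoided in two senses, with no smallness condition on the trial step: locally for every $C^2$ function with bounded Hessian (Theorem 1), and globally for a generic coercive one (Theorem 2). This covers the values $t=1,2$ used in Ref. 2. Below the threshold, a periodic choice of trial parameters can turn a saddle into a robust attractor (Theorem 3).

The quantities used in Lemmas 3 and 4 come from the classical theory of geodesics and billiards on quadrics, where they give the integrals of Jacobi and Uhlenbeck; see Moser [8] and Moser and Veselov [9]. Here they are monotone instead of conserved.

## ALGORITHM AND ITS DESCENT PROPERTY

Throughout, $f:\mathbb R^n\to\mathbb R$ is $C^2$ with $\|\nabla^2f\|\le L$. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$.

**Algorithm 1**

Step 1: Choose $x_0$, $t>1/4$, $\delta>0$, $\rho\in(0,1)$ and a sequence $\{\tau_k\}$ in $[\tau_-,\tau_+]\subset(0,\infty)$. Set $k=0$.

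Step 2: If $g_k=0$, stop.

Step 3: Put $d_0=-g_0$. For $k\ge1$ put $d_k=-g_k+\beta_kd_{k-1}$, where
$$\beta_k=\frac{g_k^Ty_{k-1}}{D_k}-\frac{t\|y_{k-1}\|^2g_k^Td_{k-1}}{D_k^2},\qquad D_k=\|d_{k-1}\|^2+\max\{0,d_{k-1}^Ty_{k-1}\}.$$

Step 4: For $\sigma=\tau_k,\rho\tau_k,\rho^2\tau_k,\dots$, test whether the trial point $x'=x_k+\sigma|g_k^Td_k|\,\|d_k\|^{-2}d_k$ satisfies
$$f(x')\le f(x_k)-\delta\|x'-x_k\|^2.\tag{1}$$

Step 5: Let $x_{k+1}=x_k+\alpha_kd_k$ be the first accepted point, and $\sigma_k$ its value of $\sigma$. Increase $k$ by one and return to Step 2.

The number $D_k$ is the denominator $d_{k-1}^T\gamma_{k-1}$ of Ref. 2, where $\tau_k$ is constant. A run that stops at $x_k$ is said to converge to $x_k$. We put
$$e_k=d_k/\|d_k\|,\qquad c_k=-g_k^Td_k/\|g_k\|^2.$$
The first lemma is essentially contained in Ref. 2.

**Lemma 1** *There are $\sigma_->0$ and $C\ge1$, depending only on $L$ and the parameters, such that $c_k\ge1-1/(4t)$, $\sigma_k\ge\sigma_-$, and*
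$$C^{-1}\le\frac{\|d_k\|}{\|g_k\|}\le C,\qquad C^{-1}\le\alpha_k\le C,\qquad f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}{C}.$$
*Iteration $k$ tests at most $C$ points, all within $C\|g_k\|$ of $x_k$.*

*Proof:* We have $c_0=1$. With $b=(g_{k+1}^Td_k/D_{k+1})y_k$,
$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-g_{k+1}^Tb+t\|b\|^2.\tag{2}$$
Minimizing over $b$ gives the bound on $c_k$. This bounds $\|d_k\|/\|g_k\|$ below and the trial step-sizes above. Since $\|y_k\|\le L\alpha_k\|d_k\|$ and $D_{k+1}\ge\|d_k\|^2$,
$$\|d_{k+1}\|\le(1+L\alpha_k+tL^2\alpha_k^2)\|g_{k+1}\|.$$
Test (1) succeeds whenever $\sigma\le2/(L+2\delta)$. The remaining claims follow. □

Near a saddle we shall need $c_k\ge1/2$. Lemma 1 gives this only for $t\ge1/2$, but the term $\|d_{k-1}\|^2$ in $D_k$ gives more.

**Lemma 2** *Let $t\ge15/32$, and suppose that $\|\nabla^2f-A\|\le\delta$ on a convex set $V$ for a fixed matrix $A$.*

(a) *If $x_k,x_{k+1}\in V$, $g_{k+1}\ne0$ and $c_k\ge1/2$, then $c_{k+1}\ge1/2$.*

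(b) *If an infinite run eventually stays in $V$, then $\liminf c_k>1/2$.*

*Proof:* Put $s=x_{k+1}-x_k$, $G=-g_k^Te_k>0$ and $p=g_{k+1}^Te_k$, so that $\|s\|=\sigma_kG$. The error formula of the trapezoidal rule gives
$$\left|f(x_{k+1})-f(x_k)-\tfrac12(g_k+g_{k+1})^Ts\right|\le\tfrac14\delta\|s\|^2.$$
With (1), this yields $p\le\omega G$, where $\omega=\max\{0,1-\delta\sigma_-\}<1$.

Put
$$u=\frac{p}{\|d_k\|+\max\{0,p+G\}}<1,\qquad b=uy_k,\qquad z=g_{k+1}-b.$$
Since $1-2t\le1/16$, (2) implies
$$c_{k+1}-\frac12\ge\frac{\|z\|^2-\|b\|^2/16}{2\|g_{k+1}\|^2}.\tag{3}$$

Let $0<c\le\min\{1,c_k\}$, so that $G\le\|g_k\|\le\|d_k\|/c$. From $z^Te_k=p-u(p+G)$ we get $\|z\|\ge|u|\,\|d_k\|$. Also $(1-u)b=u(z-g_k)$. Hence
$$\|b\|\le\frac{|u|+1/c}{1-u}\,\|z\|.$$
If $u\le0$, the factor is at most $1/c$. If $u>0$, it equals $1/c+(1+1/c)\,p/(\|d_k\|+G)$, and $p/(\|d_k\|+G)\le\omega/(1+c)$. In both cases
$$\|b\|\le R\|z\|,\qquad R=(1+\omega)/c.\tag{4}$$
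Taking $c=1/2$ gives $R<4$, and (a) follows from (3).

Suppose that $c_k<1/2$, and take $c=c_k\ge7/15$. If $\|b\|\le4\|z\|$, then $c_{k+1}\ge1/2$. Otherwise $\|g_{k+1}\|\ge3\|z\|$, and (3) and (4) give
$$\frac12-c_{k+1}\le\frac{1/(4c^2)-1}{18}\le\frac13\Big(\frac12-c_k\Big).$$
Thus $\liminf c_k\ge1/2$. For all large $k$ we can therefore use one value $c<1/2$ for which $R<4$. Then (3) gives $c_{k+1}-1/2\ge(1-R^2/16)/(2(1+R)^2)>0$. □

## BEHAVIOUR NEAR A SADDLE POINT

Let $q(x)=\frac12x^TAx$, where $A$ is symmetric and has a negative eigenvalue. Let $\Pi$ be the orthogonal projection onto the span $E^-$ of the eigenvectors with negative eigenvalues.

When the smallest eigenvalue $-\mu$ is simple, let $v$ be a unit eigenvector for it and let $B$ be the pseudoinverse of $A+\mu I$. Then $\|z\|_B=(z^TBz)^{1/2}$ is a seminorm. Define
$$z(x,d)=(v^Td)Ax+\mu(v^Tx)d,\qquad H(x,e)=\mu(v^Tx)^2-\|z(x,e)\|_B^2.$$

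**Lemma 3** *Let $-\mu$ be simple. Consider any iteration $x_{k+1}=x_k+\alpha_kd_k$, $d_k=-Ax_k+\beta_kd_{k-1}$, with nonzero gradients and directions, $c_k\ge1/2$ and $q(x_{k+1})\le q(x_k)$. Then*
$$H(x_k,e_{k-1})\le H(x_k,e_k)\le H(x_{k+1},e_k).$$
*If moreover $d_0=-Ax_0$, then $|v^Tx_k|\ge|v^Tx_0|$ for all $k$.*

*Proof:* We have
$$\beta_k^2\|d_{k-1}\|^2=\|d_k+g_k\|^2=\|d_k\|^2-(2c_k-1)\|g_k\|^2\le\|d_k\|^2.\tag{5}$$
The map $d\mapsto z(x,d)$ is linear and $z(x,Ax)=0$. Hence $z(x_k,d_k)=\beta_kz(x_k,d_{k-1})$, and (5) gives the first inequality.

Along the line $x+se$ we have $z\perp v$ and $dz/ds=(v^Te)(A+\mu I)e$. Therefore
$$\frac{dH}{ds}=2\mu(v^Tx)(v^Te)-2(v^Te)z^Te=-2(v^Te)^2\,\frac{dq}{ds},$$
which gives the second inequality. Finally, $H(x,e)\le\mu(v^Tx)^2$, with equality when $e$ is parallel to $Ax$. □

**Theorem 1** *Let $t\ge15/32$, let $f$ be $C^2$ with bounded Hessian, and let $x^*$ be a strict saddle with Hessian $A$. For each $\eta>0$ there are $r>0$ and $N$ such that every run with*
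$$0<\|x_0-x^*\|\le r,\qquad\|\Pi(x_0-x^*)\|\ge\eta\|x_0-x^*\|$$
*has $f(x_k)<f(x^*)$ for some $k\le N$. In particular, the starting points whose runs converge to $x^*$ form a set of Lebesgue density zero at $x^*$.*

*Proof:* Take $x^*=0$ and $f(0)=0$. If the claim fails, there are starting points $x_0^j\to0$ in the given cone whose runs satisfy $f(x_k^j)\ge0$ for $k\le j$. Divide the iterates and directions of run $j$ by $\|x_0^j\|$. By Lemma 1 they are bounded for each fixed $k$. By Lemma 2(a), $c_k^j\ge1/2$ for large $j$.

Pass to a diagonal subsequence. As long as its gradients are nonzero, the limit is an iteration for $q$ as in Lemma 3, with $d_0=-Ax_0$ and $\Pi x_0\ne0$; here (5) bounds the coefficients. It lies in the smallest $A$-invariant subspace containing $x_0$. On that subspace the eigenvalues are simple, the smallest one is negative, and its eigenvector satisfies $v^Tx_0\ne0$.

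By Lemma 3 and induction, $\|Ax_k\|\ge\mu|v^Tx_0|>0$, so the limit iteration is infinite. This contradicts $0\le q(x_{k+1})\le q(x_k)-\|Ax_k\|^2/C$. □

A run that arrives from far away meets the saddle with an arbitrary incoming direction, and the last assertion of Lemma 3 is then unavailable. The next lemma deals with such runs.

**Lemma 4** *Let $t\ge15/32$, let $A$ be nonsingular, and let $f=q$ near $0$. If an infinite run converges to $0$, then $\Pi e_k\to0$. Moreover, $0<q(x_{k+1})\le\kappa q(x_k)$ for large $k$, where $\kappa<1$ depends only on $A$ and $C$.*

*Proof:* Discarding finitely many terms, we may assume that $g_k=Ax_k$ and, by Lemma 2(b), that $\inf c_k>1/2$. Put $q_k=q(x_k)>0$ and $\hat x_k=x_k/\|x_k\|$. From $q_k-q_{k+1}\ge\|Ax_k\|^2/C$ we see that $q_k$ is comparable to $\|x_k\|^2$ and that $q_{k+1}\le\kappa q_k$.

The quadratic form
$$Q_k(w)=w^TA^{-1}w-\frac{(w^Tx_k)^2}{2q_k}$$
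has $g_k$ in its kernel and is negative definite on $E^-$. Project $E^-$ along $g_0$ into $d_0^\perp$. The image $W$ has the same dimension as $E^-$, and $Q_0$ is negative definite on $W$. For $w_0\in W$ define
$$w_k=w_{k-1}+\frac{g_k^Tw_{k-1}}{g_k^Td_k}\,g_k.$$
By induction $w_k\perp d_k$, so $w_k^Tx_{k+1}=w_k^Tx_k$. Direct expansion gives
$$\|w_k\|^2=\|w_{k-1}\|^2-(2c_k-1)\|w_k-w_{k-1}\|^2,$$
$$Q_{k+1}(w_{k+1})=Q_k(w_k)-\tfrac12(w_k^Tx_k)^2\big(q_{k+1}^{-1}-q_k^{-1}\big).$$
Both sequences are nonincreasing and bounded below. Hence $w_k-w_{k-1}\to0$ and $w_k^T\hat x_k\to0$.

By Lemma 1, $e_k$ is a linear combination of $\hat x_k$ and $\hat x_{k+1}$ with bounded coefficients. Since $Ax_k=-d_k+\beta_kd_{k-1}$, (5) shows that $A\hat x_k$ is such a combination of $\hat x_{k-1},\hat x_k,\hat x_{k+1}$. Induction on $i$ now gives $w_k^TA^i\hat x_k\to0$ for every $i\ge0$. As $\Pi$ is a polynomial in $A$, we obtain $w_k^T\Pi\hat x_k\to0$.

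These limits are uniform for $\|w_0\|=1$, because $w_k$ is linear in $w_0$. Also $w_k^TA^{-1}w_k\le Q_0(w_0)+o(1)$, so $\|\Pi w_k\|$ is bounded below for large $k$. Thus $w_0\mapsto\Pi w_k$ maps $W$ onto $E^-$ with a uniformly bounded inverse. It follows that $\Pi\hat x_k\to0$, and so $\Pi e_k\to0$. □

## GLOBAL CONVERGENCE TO LOCAL MINIMIZERS

Let $\mathcal X$ be the set of $C^2$ functions on $\mathbb R^n$ that have bounded Hessian and tend to $+\infty$ at infinity. It is complete for the metric $\min\{1,\|f-\tilde f\|_{C^2}\}$, where the norm measures a function and its first two derivatives uniformly on $\mathbb R^n$. A subset is *residual* if it contains a countable intersection of open dense sets. Fix the parameters of Algorithm 1 and a Borel probability measure $\mathbb P$ for $x_0$.

Given $f_0\in\mathcal X$ and a compact set $K$ of starting points, choose an open ball $\Omega\supset\{f_0\le\max_Kf_0+2\}$. We consider functions at distance less than $1$ from $f_0$. They share the constant $C$, and their runs from $K$ stay in a compact subset of $\Omega$. Call such a function *simple* if:

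- it has finitely many critical points in $\Omega$, with distinct values;
- near each of them it is a quadratic whose Hessian has simple nonzero eigenvalues.

Simple functions approximate $f_0$. Indeed, Sard's theorem gives a small linear term, cut off far away, that makes the critical points nondegenerate. One then replaces the function near each of them by a slight perturbation of its Taylor polynomial. For a simple function every run from $K$ converges, since $g_k\to0$, $x_{k+1}-x_k\to0$, and the critical points are finite in number.

**Lemma 5** *Let $t\ge15/32$, let $f$ be simple, let $x^*\in\Omega$ be a strict saddle, and let $\gamma>0$. There is a simple $\tilde f$ arbitrarily close to $f$, differing from it only near $x^*$, where it again has one critical point, such that for all $x_0\in K$ outside a set of measure $\gamma$:*

(i) *if the $f$-run does not converge to $x^*$, the $\tilde f$-run is identical to it;*

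(ii) *if the $f$-run converges to $x^*$, the $\tilde f$-run converges to a critical point of $f$ of lower value.*

*Proof:* Take $x^*=0$, and $f=q$ on a ball $V$ centred at $0$. Put $M=2+2\|A^{-1}\|\sqrt{3C}$. We shall choose, in this order, a small $\theta\in(0,1)$ and a large integer $J$, a small $\epsilon>0$, and a large integer $N$.

Take smooth $[0,1]$-valued functions $\chi$ and $\zeta$. The function $\chi$ equals $1$ on $(-\infty,1]$ and $0$ on $[1+\theta,\infty)$. The function $\zeta$ equals $1$ for $\|x\|\le M$ and $0$ for $\|x\|\ge2M$. Consider the $NJ$ pairs $(r,a)$ given by
$$r^2=(1+\theta)^{-i}\quad(N<i\le2N),\qquad a=j\epsilon r/J\quad(1\le j\le J),$$
and the functions
$$\tilde f(x)=f(x)+\chi\!\left(\frac{q(x)}{r^2}\right)\zeta\!\left(\frac xr\right)\left[\mu a\,v^Tx-\frac{\mu a^2}{2}-2\mu M\epsilon r^2\right].$$
Uniformly in $r$ and $a$, we have $\|\tilde f-f\|_{C^2}=O(\epsilon)$ and $0\le f-\tilde f=O(\epsilon r^2)$. Outside
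$$S=\{q\le(1+\theta)r^2,\ \|x\|\le2Mr\}$$
we have $\tilde f=f$. On $U=\{q<r^2,\ \|x\|<Mr\}$,
$$\tilde f(x)=q(x-av)-2\mu M\epsilon r^2.\tag{6}$$
Take $\epsilon<1$ so small that $2\mu M\epsilon\le1$ and $\|\nabla^2\tilde f-A\|\le\min\{\delta,1/(2\|A^{-1}\|)\}$ on $V$. Then $av$ is the only critical point of $\tilde f$ in $V$, and $\tilde f$ is simple for large $N$.

Suppose that an $\tilde f$-run converges to $av$, and that $x\in V$ is one of its iterates with $q(x)\le2r^2$. By Lemma 1,
$$\|\nabla\tilde f(x)\|^2\le C\big(\tilde f(x)-\tilde f(av)\big)\le3Cr^2,\quad\text{and hence}\quad\|x\|<Mr.\tag{7}$$
The same holds for $f$-runs that converge to $0$.

If moreover $x\in U$, the next iterate $x^+$ is also in $U$. Indeed, $\|x^+\|=O(r)$ and
$$q(x^+)\le q(x)-\|A(x-av)\|^2/C+O(\epsilon r^2).$$
Treating $q(x)\le r^2/2$ and $q(x)>r^2/2$ separately, we get $q(x^+)<r^2$ for small $\epsilon$. Now apply (7) to $x^+$.

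Fix $x_0\in K$. We estimate the fraction of pairs $(r,a)$ for which the lemma fails at $x_0$, as $N\to\infty$.

*Case 1: the $f$-run does not converge to $0$.* Its iterates stay away from $0$, and only finitely many of its trial points lie near $0$. A rejection in (1) is a strict inequality, so the run is unchanged for small $r$.

*Case 2: the $f$-run stops at $0$.* For small $r$ the $\tilde f$-run also reaches $0$, because $\tilde f\le f$. By (6), $\tilde f(0)<\tilde f(av)$, so (ii) holds.

*Case 3: the $f$-run is infinite and converges to $0$.* Since $\tilde f\le f$, both runs test the same points until the $\tilde f$-run first accepts a point $x'\in S$. Thus $x'$ is a trial point of the $f$-run, tested at some iteration $k$. As in Case 1, $k\to\infty$ when $N\to\infty$, uniformly in $(r,a)$. Since $\tilde f(x')\le2r^2$, assertion (ii) can fail for large $N$ only if the $\tilde f$-run converges to $av$.

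By Lemma 4 and (7), the $f$-run has entered all the sets $S$ after $k(x_0)+C_1\theta N$ iterations, where $C_1$ depends only on $\kappa$. Call $r$ *good* if no point tested up to that time satisfies $r^2\le q\le(1+\theta)r^2$. Each iteration tests at most $C$ points, and each point spoils at most two values of $r$. So the fraction of values that are not good is at most $2CC_1\theta+o(1)$.

Let $r$ be good, and suppose that the $\tilde f$-run converges to $av$. Then $x'\in U$ by (7), and the run stays in $U$. By Lemma 2, its ratios $c_k,c_{k+1},\dots$ are at least $1/2$. Apply Lemma 3 to the quadratic (6). The quantity $H$ is nondecreasing and tends to zero, so $H(x'-av,e_k)\le0$. With $\xi=v^Tx'-a$, this gives
$$\sqrt\mu\,|\xi|\le|v^Te_k|\,\|A(x'-av)\|_B+\mu|\xi|\,\|e_k\|_B.$$
By Lemma 4, $v^Te_k\to0$ and $\limsup\mu\|e_k\|_B^2\le\mu/(\mu+\lambda_+)<1$, where $\lambda_+$ is the least positive eigenvalue of $A$. Hence $\xi=o(r)$, and for large $N$
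$$|v^Tx'-a|<\frac{\epsilon r}{2J}.\tag{8}$$

We claim that, for a good $r$, at most one value of $a$ gives convergence to $av$. Suppose that $a\ne\bar a$ both do, with entry points $x'$ and $\bar x'$, and that $x'$ is tested no later than $\bar x'$. By (8), $v^Tx'$ is closer to $a$ than to $\bar a$. As $v$ is an eigenvector with negative eigenvalue,
$$q(x'-\bar av)<q(x'-av).$$
By (6), the $\bar a$-run also accepts $x'$. Thus $\bar x'=x'$, and (8) holds at this point for both $a$ and $\bar a$. This is impossible, which proves the claim.

In every case, the upper limit of the fraction of failures is at most $2CC_1\theta+1/J$. Choose $\theta$ and $J$ to make this less than $\gamma$. The iterates are Borel functions of $x_0$, so we may integrate with respect to $\mathbb P$ and use the reverse Fatou lemma. For large $N$, some pair $(r,a)$ fails on a set of measure less than $\gamma$. □

**Theorem 2** *Let $t\ge15/32$, and fix $\delta$, $\rho$, $\{\tau_k\}$ and $\mathbb P$. For every $f$ in a residual subset of $\mathcal X$, there is an open set of starting points, of full $\mathbb P$-measure, from which Algorithm 1 converges to a nondegenerate local minimizer of $f$. In particular, taking $\mathbb P$ Gaussian gives this conclusion for Lebesgue-almost every starting point.*

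*Proof:* Let $\mathcal G$ be the interior in $\mathcal X\times\mathbb R^n$ of the set of pairs $(f,x_0)$ whose run converges to a nondegenerate local minimizer. Write $\mathcal G_f$ for its section at $f$. By inner regularity of $\mathbb P$, the set $\{f:\mathbb P(\mathcal G_f)>1-5\gamma\}$ is open. It suffices to prove that it is dense for each $\gamma>0$.

Given $f_0$, take $K$ with $\mathbb P(K)>1-\gamma$, and approximate $f_0$ by a simple function. Apply Lemma 5 to its strict saddles in order of decreasing value, with tolerances adding up to $\gamma$. We obtain a simple $f$, as close to $f_0$ as we wish, whose runs converge to local minimizers on a subset of $K$ of measure greater than $1-2\gamma$.

These minimizers have an open neighbourhood $O$ with the following property: for all functions close enough to $f$, every run that visits $O$ converges to a nondegenerate local minimizer. Indeed, such functions are uniformly strongly convex on a fixed ball around each minimizer. By Lemma 1, a sufficiently low sublevel set in that ball cannot be left.

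It remains to remove equalities in (1), at which the run can depend discontinuously on the data. Choose $N$ and $\ell>0$ such that, on a set of measure greater than $1-3\gamma$, the run reaches $O$ within $N$ steps and each of these steps lowers $f$ by at least $\ell$. The distributions of the values $f(x_k)$, $k\le N$, add up to a finite measure on $\mathbb R$. We can therefore choose finitely many disjoint closed intervals, of total mass less than $\gamma$, such that every interval of length $\ell$ in $f(\Omega)$ contains one of them.

Let $\psi$ be smooth and nondecreasing, locally constant outside these intervals, and increasing across each. Put $\tilde f=f+\eta\,\psi\circ f$, which tends to $f$ in $\mathcal X$ as $\eta\downarrow0$. Consider a run as above whose values avoid the intervals. At its iterates $\nabla\tilde f=\nabla f$, and each of its accepted steps satisfies (1) strictly for $\tilde f$. Its finitely many rejections persist for small $\eta$.

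Thus, for small $\eta$, on a set of measure greater than $1-5\gamma$ the $\tilde f$-run reaches $O$ with all tests decided strictly. The formulas in Algorithm 1 are continuous, so these starting points belong to $\mathcal G_{\tilde f}$. □

**Remark 1** Some functions must be excluded. The function in Remark 6 of Ref. 7 equals $\|x\|^2/2$ for $\|x\|>2$ and has a saddle at $0$, with value $0$. For $\tau_0=1$ and $\delta=1/2$, the first step takes every such $x$ to the saddle.

**Remark 2** The formula for $\beta_k$ entered the proof only through its continuity and Lemmas 1 and 2. The same proof therefore gives Theorem 2 for steepest descent, where $c_k=1$, with the standard test $f(x_k-\sigma g_k)\le f(x_k)-\delta\sigma\|g_k\|^2$, $0<\delta<1$. For generic functions, the stabilization of Ref. 7 is thus unnecessary.

## SHARPNESS OF THE THRESHOLD

**Theorem 3** *Let $1/4<t<15/32$, $n\ge2$, $\delta>0$ and $\rho\in(0,1)$. There are a positive periodic sequence $\{\tau_k\}$ and nonempty open sets $\mathcal U\subset\mathcal X$ and $P\subset\mathbb R^n$ with the following property. Each $f\in\mathcal U$ has a nondegenerate strict saddle $x_f$ to which Algorithm 1 converges from every point of $P$, and from every point of a truncated open cone with vertex $x_f$.*

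*Proof:* Replacing $(f,\delta,\tau_k)$ by $(\lambda f,\lambda\delta,\tau_k/\lambda)$ does not change the iterates. So we may take $\delta$ as small as we please. We first prescribe factors $\sigma_k\in(0,2)\setminus\{1\}$ and ignore the test (1).

Let $q(x)=\frac12x^TAx$ with $A=\mathrm{diag}(1,-\mu,\dots,-\mu)$. Write the state as
$$x=\xi(1,X),\qquad d=-\xi h(1,S),\qquad X,S\in\mathbb R^{n-1}.$$
On the axis $X=S=0$, Algorithm 1 gives $h_0=1$, $\alpha_k=\sigma_k/h_k$ and
$$\xi_{k+1}=(1-\sigma_k)\xi_k,\qquad h_{k+1}=F_{\sigma_k}(h_k),\qquad F_\sigma(h)=\frac{h}{h+\sigma}+\frac{t\sigma^2}{(h+\sigma)^2}.$$
Since $F_\sigma=1-w+tw^2$ with $w=\sigma/(h+\sigma)\in(0,1)$, we have $1/4<h_k\le1$.

The coefficients $\alpha_k,\beta_k$ are even functions of the transverse coordinates, so they are unchanged to first order. Write an infinitesimal transverse component of $(x_k,d_k)$ as $(Y_k,\mu h_km_k)$. Starting from $Y_0=m_0=1$, we obtain
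$$Y_{k+1}=Y_k+\mu\sigma_km_k,\qquad m_{k+1}=\frac{Y_{k+1}}{h_{k+1}}+\theta_km_k,\qquad\theta_k=(\sigma_k-1)\Big(\frac1{h_{k+1}}-1\Big).\tag{9}$$

The function $F_\sigma$ is increasing and $F_\sigma(h)/h$ is decreasing. So $F_\sigma$ has a unique positive fixed point $h_\sigma$, which attracts $[1/4,1]$ uniformly. The hypothesis $t<15/32$ says exactly that
$$F_2(1/2)=\frac15+\frac{16t}{25}<\frac12.$$
Hence $h_2<1/2$, and we can fix $\sigma\in(1,2)$ and $\bar\theta$ with
$$(\sigma-1)(1/h_\sigma-1)>\bar\theta>1.$$
Call a step with this factor *long*. During long steps $\theta_k$ is bounded below by a positive constant. After a bounded number of consecutive long steps, $\theta_k\ge\bar\theta$.

First let $\mu=0$ in (9), so that $Y_k=1$. Enough long steps make $m_k$ as large as we wish. Next take one step with factor $1/2$. It has $h_{k+1}\le5/6$ and $\theta_k\le-1/10$, so it makes $m_{k+1}$ as negative as we wish. Use long steps from then on. We reach an index $k_1$ such that $\theta_k\ge\bar\theta$ for all $k\ge k_1$, and
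$$Y_{k_1}>0,\qquad4Y_{k_1}+(\bar\theta-1)m_{k_1}<0.$$

These inequalities persist for a small $\mu>0$, and $h_k,\theta_k$ do not depend on $\mu$. By (9), both $Y_k$ and $m_k$ then decrease for as long as $Y_k$ stays positive. Each step lowers $Y_k$ by at least $\mu\sigma|m_{k_1}|$, so $Y_N\le0$ for some $N$. Now $Y_N$ is a polynomial in $\mu$ with value $1$ at $\mu=0$. Fix $\mu>0$ to be one of its roots.

Append a last factor $\sigma_N=\epsilon$, and repeat the $N+1$ factors periodically. Put $Z=S+\mu X$. By homogeneity, one period defines a map $T_\epsilon$ of the variables $(X,h,Z)$ near $(0,1,0)$. It depends continuously on $\epsilon\ge0$, because $D_k\ge\|d_{k-1}\|^2$. A step of length zero has $y=0$ and $\beta=0$, so
$$T_0(X,h,Z)=(\Phi(X,h,Z),1,0).$$
The function $\Phi$ is smooth, since $d_k^Ty_k>0$ during the first $N$ steps. It vanishes at $(0,1,0)$, and so does $\partial_X\Phi$, because $Y_N=0$. Hence $\Phi=O(\eta^2)$ on the box
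$$\mathcal B=\{\|X\|\le\eta,\ |h-1|\le\eta^2,\ \|Z\|\le\eta^2\}.$$
For small $\eta$, the map $T_0$ sends $\mathcal B$ into its interior. It also multiplies $|\xi|$ by a factor close to $\prod_{k<N}|1-\sigma_k|<1$. By compactness, both properties hold for some $\epsilon>0$, which we fix.

Put $\tau_k=\sigma_k$, and take $\delta$ with $\sigma(1+2\delta)<2$. Let $f_0\in\mathcal X$ equal $q$ on the unit ball. Every $f$ close to $f_0$ has a nondegenerate strict saddle $x_f$ near $0$, and on the unit ball
$$\|\nabla f(x)-A(x-x_f)\|\le\|f-f_0\|_{C^2}\,\|x-x_f\|.$$
The largest eigenvalue of its Hessian there is close to $1$, so the first trial point passes (1) near $x_f$.

Use coordinates centred at $x_f$. By continuity and homogeneity, one period still maps $\mathcal B$ into itself and contracts $|\xi|$. This holds uniformly for $f$ in a neighbourhood $\mathcal U$ of $f_0$ and $0<|\xi|<\xi_*$, for some $\xi_*>0$. After shrinking $\mathcal U$, every starting point with $\|X\|<\eta/2$ and $0<\xi<\xi_*$ has its initial state in $\mathcal B$, so its run converges to $x_f$. Shrinking $\mathcal U$ again, these cones contain a common open set $P$. □

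## CONCLUSIONS

In dimension at least two, the conclusions of Theorems 1 and 2 hold for all line search parameters allowed in Algorithm 1 if and only if $t\ge15/32$. The range $t>1/4$, which suffices for approaching stationary points, is therefore too large for finding minimizers.

Two limitations remain. Theorem 3 uses periodic trial parameters, and we do not know whether a robust attracting saddle exists for $t<15/32$ when $\tau_k$ is constant. Theorem 2 is a statement of Baire category in the $C^2$ topology, and it does not certify a given objective. For a particular edge-preserving function built from a nonconvex $C^2$ potential with bounded second derivative, the guarantee proved here is Theorem 1.

## REFERENCES

1. Chan RH, Ho CW, Nikolova M (2005) Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization. *IEEE Trans Image Process* **14**, 1479–85.
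2. Wu X, Ji Y (2019) An iterative method for impulse noise removal. *ScienceAsia* **45**, 92–7.
3. Hager WW, Zhang H (2005) A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J Optim* **16**, 170–92.
4. Lee JD, Panageas I, Piliouras G, Simchowitz M, Jordan MI, Recht B (2019) First-order methods almost always avoid strict saddle points. *Math Program* **176**, 311–37.
5. O'Neill M, Wright SJ (2019) Behavior of accelerated gradient methods near critical points of nonconvex functions. *Math Program* **176**, 403–27.
6. Muşat AA, Boumal N (2026) A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.
7. Muşat AA, Boumal N (2025) Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (version of September 2026).
8. Moser J (1980) Geometry of quadrics and spectral theory. In: *The Chern Symposium 1979*, Springer, New York, pp 147–88.
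9. Moser J, Veselov AP (1991) Discrete versions of some classical integrable systems and factorization of matrix polynomials. *Commun Math Phys* **139**, 217–43.
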